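\documentclass[letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Universality of Single-Node Time-Delay Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reservoir Computing trains a static readout on top of a fixed dynamical system. A standard way to build such a system is the Time-Delay Reservoir (TDR): one nonlinear node in a feedback loop, driven through a periodic mask. Its idealization, the Simple Cycle Reservoir, is known to be universal when the dynamics are linear, the readout is nonlinear and the input signs are fitted to the target. Whether the nonlinear device itself is universal has remained open.

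We prove that it is. The nonlinearity, feedback gain, response time, input scale and noise level are fixed in advance, the mask is a random sign sequence, and only a linear readout is trained. As the loop is lengthened, the device approximates every time-invariant fading memory filter, uniformly over bounded input streams and with bounded readout weights. The theorem applies in the contractive regime to sigmoidal nodes, and to Mackey--Glass and Ikeda nodes in explicit operating ranges. We also find a sharp timing condition. For vector inputs, and a limiting ratio of delay to clock period that is irrational or equal to one, universality holds if and only if the clock period exceeds the delay by a number of mask steps tending to infinity. In particular, the customary choice of a delay equal to the clock period is not universal for such inputs.
\end{abstract}

\maketitle

\section{Introduction}

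In Reservoir Computing (RC) an input stream drives a dynamical system that is never trained, and learning is confined to a readout of its state \cite{Jae01,MNM02}. The basic theoretical question is whether such a model is \emph{universal}, that is, able to approximate every time-invariant filter with fading memory. This is known for Echo State Networks with weights chosen for the target \cite{GO18}, for certain structured random networks \cite{GGO23,LY22}, and for a class of stochastic networks \cite{ENS24}.

The Simple Cycle Reservoir (SCR) of Rodan and Ti\v{n}o \cite{RT11} reduces the network to a ring with one weight and an input layer of signs. Li, Fong and Ti\v{n}o proved its universality over $\mathbb{C}$ \cite{LFT24}, and Fong, Li and Ti\v{n}o over $\R$ \cite{FLT25}, with the aim of giving a foundation to hardware implementations. In these theorems the reservoir is linear, the readout carries all the nonlinearity, and the signs are computed from the target.

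The hardware works the other way round. A Time-Delay Reservoir (TDR) \cite{App11,Lar12,Paq12} obtains its units by multiplexing a single nonlinear node in time. Its standard model is
\begin{equation}\label{eq.dde}
\theta^{-1}\dot x(s)=-x(s)+f\big(x(s-\tau)+J(s)+\xi(s)\big),
\end{equation}
where $\xi$ is noise and $J$ is the input, held for a clock period of $N$ steps and multiplied by a periodic mask. The mask is chosen without regard to the target, and the output is a \emph{linear} function of the $N$ samples of $x$ taken in the current period. There are studies of the capacity of such devices \cite{GHLO15,KYL24}, of the harm done by resonances between $\tau$ and $N$ \cite{SRLY20}, and a general framework for their analysis \cite{CABM26}. A single node can also emulate a deep network, given many delay loops with trained, time-dependent gains \cite{Ste21}. The closest result to ours is that of Ehlers et al.\ \cite{Ehl26}, who prove universality of an atom--mirror delay loop with a linear node and a polynomial readout. They point out that the original architecture, with a nonlinear node, has no universality theorem.

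We supply one in Theorem~\ref{thm.main}. All parameters of the node stay fixed, including the strength of the noise, and the mask is drawn by coin tossing. Only $N$ and $\tau$ grow, for instance with $\tau=N-\lfloor\sqrt N\rfloor$. The theorem also shows that the timing matters: with sign masks and vector inputs, or with sign masks and a sinusoidal node, a loop at least as long as the clock period is never universal.

The known methods do not reach this setting. Dilation and changes of basis, as in \cite{LFT24,FLT25}, do not commute with $f$. Linear readouts do not form an algebra, so the Stone--Weierstrass theorem does not apply directly. There is also no weight that can be made small in order to differentiate $f$, as in \cite{LLPS93}. Our main observation is that the inertia of the node provides the missing small parameter. Flipping the mask far in the past changes the present state by a small amount, and several such flips add up exactly. Alternating sums over flips therefore produce derivatives of $f$, multiplied by products of signals from the previous round trip (Section~\ref{sec.trees}). We show that these products span a dense space (Section~\ref{sec.dense}), and that a random mask contains all the required flips (Section~\ref{sec.main}).

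Three ingredients are borrowed. Treating successive round trips as layers goes back to \cite{AGLM92} and is used in \cite{Ste21}. Our products are indexed by trees, like the elementary differentials of \cite{But63}. The role of mean-periodic functions in density questions is explained in \cite{Pin99}.

The paper ends by checking the hypotheses for the usual nonlinearities and by listing the cases that remain open.

\section{The setup}

Inputs take values in $U=[-M,M]^m$, where $M>0$. Let $\N=\{0,1,\dots\}$ and let $K=U^{\N}$, with the product topology, be the space of \textbf{histories} $u=(u_0,u_1,\dots)$, most recent value first. Put $Su=(u_1,u_2,\dots)$. The causal time-invariant \textbf{fading memory filters} on such inputs are the maps $\{\bu_t\}\mapsto\{H(\bu_t,\bu_{t-1},\dots)\}$ with $H:K\to\R^d$ continuous; see \cite{GO18}.

Physical time is measured in mask steps, and \textbf{slot} $l\in\Z$ is the interval $(l-1,l]$. We fix a bias $b>0$ and an \textbf{alphabet} $\cA\subseteq\{-1,1\}^{m+1}$. A letter $a=(a_0,\dots,a_m)$ encodes $v\in U$ as the number
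\[
J_a(v)=a_0b+a_1v_1+\dots+a_mv_m .
\]

\begin{definition}
A \textbf{node} consists of a function $f:\R\to\R$, a finite signed Borel measure $g$ on $[0,\infty)$ (the \textbf{impulse response}), and a stationary Gaussian noise $\xi(s)=\int\rho(s-r)\,dB(r)$. Here $B$ is a two-sided Brownian motion and $\rho\in L^2(\R)$, possibly zero.

A \textbf{Time-Delay Reservoir} with $N$ virtual nodes consists of a node, an integer \textbf{delay} $\tau\ge1$, a \textbf{mask} $V\in\cA^N$ and a \textbf{readout} $W\in\R^{d\times N}$. Given a stream $\{\bu_t\}_{t\le0}\subset U$, let $J(s)=J_{V_i}(\bu_t)$ on slot $(t-1)N+i$, for $1\le i\le N$. The system is
\begin{equation}\label{eq.system}
\begin{cases}
x(s)=\displaystyle\int f\big(x(s-r-\tau)+J(s-r)+\xi(s-r)\big)\,g(dr),\\[2mm]
\bx_t=\big(x((t-1)N+i)\big)_{i=1}^N,\\[1mm]
\by_t=W(\bx_t+\zeta_t).
\end{cases}
\end{equation}
The entries of the measurement noise $\zeta_t$ are centred and uncorrelated, with variance at most a fixed $\sigma_0^2\ge0$.
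\end{definition}

The choice $g(dr)=\theta e^{-\theta r}dr$ gives \eqref{eq.dde}. A point mass at $0$ with $\tau=N+1$ gives the ring of a nonlinear SCR, except that the edge closing the ring takes one extra time step.

Write $\norm{g}$ for the total variation of $g$, and put
\[
\sigma=\norm{\rho}_2,\qquad f_\sigma(y)=\E f(y+\xi(0)),\qquad X=\norm{f}_\infty\norm{g}.
\]
A continuous function is \textbf{mean-periodic} if its convolution with some nonzero compactly supported finite measure vanishes. The Fourier transform of such a measure is a nonzero entire function. Hence the convolution of two such measures is nonzero, and a nonconstant Lipschitz $f$ with $f'\in L^1(\R)$ is not mean-periodic.

The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] \emph{Contraction.} $f$ is bounded, nonconstant and Lipschitz, and $\lambda:=\operatorname{Lip}(f)\norm{g}<1$.
\item[(A2)] \emph{Inertia.} There are infinitely many integers $n\ge1$, called \textbf{tail integers}, such that $g$ has one sign on $(n-1,n+1)$ and
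\[
\inf_{-1<s\le0}|g|\big([n+s,n+s+1)\big)>0 .
\]
\item[(A3)] \emph{Smoothness.} $f_\sigma$ is real analytic on $\R$. This is automatic if $\sigma>0$.
\item[(A4)] \emph{Visibility of the mask.} For each $v\in U$ there are letters $a,a'$ such that $f_\sigma(x+J_a(v))\ne f_\sigma(x+J_{a'}(v))$ for all $|x|\le X$.
\item[(A5)] \emph{Encoding.} One of the following holds.
\begin{enumerate}
\item[(i)] $\cA=\{-1,1\}^{m+1}$ and $f$ is not mean-periodic.
\item[(ii)] $\cA=\{-1,1\}^{m+1}$, $f(y)=\beta\sin(y+\phi)+\beta_0$, $M<\pi/2$ and $\sin2b\ne0$.
\item[(iii)] $m=1$, $\cA=\{\pm(1,1)\}$, $b>M$, $f'\in L^1(\R)$, and the Fourier transform of $f_\sigma'$ decays exponentially. The decay is automatic if $\sigma>0$.
\end{enumerate}
\end{enumerate}

Assumption (A1) corresponds to the contractive coupling of \cite{FLT25}. Assumption (A2) holds if $g$ has a continuous density with no zero beyond some point. It also holds for $g=\sum_{n\ge0}g_n\delta_n$ with infinitely many $g_n\ne0$, however small. In (i) and (ii) the mask is a sign matrix, as in an SCR, and the bias is a constant input channel. Case (iii) is the single binary mask of \cite{App11}, applied to the positive signal $b+\bu_t$.

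\begin{definition}
A TDR is \textbf{$\epsilon$-close} to the filter $H$ if, for every input stream and every $t$,
\[
\E\norm{\by_t-H(\bu_t,\bu_{t-1},\dots)}_2^2<\epsilon^2 .
\]
The expectation is over the two noises only.
\end{definition}

Without noise this is the uniform closeness used in \cite{FLT25}. With noise it concerns a single run of the device.

\begin{definition}
Let $(\tau_N)$ be delays with $\tau_N/N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item The delays are \textbf{non-resonant} if $\operatorname{dist}(k\tau_N,N\Z)\to\infty$ for each $k\ge1$.
\item The node is \textbf{universal along $(\tau_N)$} if for every $d$, every continuous $H:K\to\R^d$ and every $\epsilon>0$ there is a constant $C$ with the following property. For $V$ uniform on $\cA^N$, with probability tending to one as $N\to\infty$, some readout with $\sum_{i,j}|W_{ij}|\le C$ makes the TDR $\epsilon$-close to $H$.
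\end{enumerate}
\end{definition}

The delays are non-resonant whenever $\alpha$ is irrational. For $\alpha=1$ they are non-resonant exactly when $|N-\tau_N|\to\infty$.

\section{The Unrolled Loop and its Tree Functionals}\label{sec.trees}

Fix a time $s_0$ and put $x_k(s)=x(s_0+s-k\tau)$. Then \eqref{eq.system} becomes a chain with one level for each round trip:
\begin{equation}\label{eq.chain}
x_k(s)=\int f\big(x_{k+1}(s-r)+J^k(s-r)+\xi_k(s-r)\big)\,g(dr),\qquad k\in\N .
\end{equation}
We consider \eqref{eq.chain} for arbitrary deterministic Borel drives $J^k$ and noises $\xi_k(s)=\int\rho(s-r)\,dB_k(r)$, where the Brownian motions $B_k$ may have any joint law.\footnote{We use jointly measurable versions of the noises. The integrals against $g$ can also be read as Bochner integrals in $L^2$, which gives the measurability and stationarity statements below.} For an integer $R\ge1$, the \textbf{truncation} $x_k^{[R]}$ is obtained by setting level $R$ equal to zero and restricting $g$ to $[0,R]$ and $\rho$ to $[-R,R]$.

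\begin{lemma}\label{lm.local}
The system \eqref{eq.system} and the chain \eqref{eq.chain} have unique bounded solutions. These are causal and bounded by $X$. Moreover:
\begin{enumerate}
\item Changing each $J^k$ by at most $\delta_k$ changes $x_0$ by at most $\sum_k\lambda^{k+1}\delta_k$.
\item With $L=R^2+R$, the variable $x_0^{[R]}(s)$ depends only on $J^k$ on $[s-L,s]$ and on the increments of $B_k$ on $[s-L,s+L]$, for $k<R$.
\item $\lVert x_0(s)-x_0^{[R]}(s)\rVert_{L^2}\le\eta_R$, where $\eta_R$ depends only on the node and $R$, and $\eta_R\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is a contraction estimate, given in Appendix~\ref{pf.local}.
\end{proof}

We first study an ideal chain in which every level has its own mask and its own noise. Let $*=(1,\dots,1)\in\cA$.

\begin{definition}
A \textbf{pattern} is a map $c:\N\times\Z\to\cA$ that equals $*$ outside a finite set. For $u\in K$, the \textbf{unrolled loop} is the chain \eqref{eq.chain} with independent $B_k$ and with $J^k=J_{c(k,l)}(u_k)$ on slot $l$. We write $x^c(s;u)$ for its level $0$, and $x^*(s;u)$ when $c\equiv*$. Let
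\[
\Phi_c(u)=\E\,x^c(0;u),
\]
and let $\cV$ be the closed linear span of all the $\Phi_c$ in $C(K)$.
\end{definition}

By Lemma~\ref{lm.local}(1), $x^c(s;u)$ is continuous in $u$. Since the noises are stationary, the law of $x^*(s;u)$ does not depend on $s$. Define
\begin{align*}
F(y;u)&=\E f_\sigma\big(y+x^*(0;u)\big),\\
\varphi_a(y;v)&=f_\sigma(y+J_a(v))-f_\sigma(y+J_*(v)),\\
\Delta_a(y;u)&=\E\,\varphi_a\big(y+x^*(0;Su);u_0\big)\\
&=F(y+J_a(u_0);Su)-F(y+J_*(u_0);Su).
\end{align*}
Thus $\Delta_a$ is the mean effect of replacing the letter $*$ by $a$ when the feedback is offset by $y$. By (A3), $f_\sigma$ extends holomorphically to a neighbourhood of each compact interval. As $|x^*|\le X$, the function $\Delta_a(\cdot\,;u)$ does too, with a neighbourhood and a bound independent of $u$. Its derivatives $\Delta_a^{(j)}$ in $y$ are jointly continuous in $(y,u)$, and $|\Delta_a|\le2\norm{f}_\infty$ for real $y$.

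\begin{definition}
The set $\cT\subset C(K)$ of \textbf{tree functionals} is generated by the following rule. If $a\in\cA$, $j\ge0$ and $G_1,\dots,G_j\in\cT$, then
\begin{equation}\label{eq.tree}
G(u)=\Delta_a^{(j)}(0;u)\,G_1(Su)\cdots G_j(Su)
\end{equation}
belongs to $\cT$. We call $a$ its \textbf{root letter}.
\end{definition}

\begin{theorem}\label{thm.trees}
Every tree functional belongs to $\cV$.
\end{theorem}

\begin{proof}
Let $I=(-1,0]$. For a tail integer $n$ and $s\in I$, let $\gamma_{n,s}$ be the image under $t\mapsto n+s-t$ of the restriction of $g$ to $[n+s,n+s+1)$. This is a measure on $I$, and for a signal $z$ supported in slot $-n$,
\[
\int z(s-t)\,g(dt)=\int_I z(r-n)\,\gamma_{n,s}(dr).
\]
By (A2), $\gamma_{n,s}$ has one sign, which does not depend on $s$, and $\inf_s\norm{\gamma_{n,s}}>0$. Since $g$ is finite, $\sup_s\norm{\gamma_{n,s}}\to0$ as $n\to\infty$.

\medskip
\noindent\textbf{Claim.} Let $G\in\cT$ have root letter $a$, and let $\eta>0$. There are finitely many patterns $c^\ell$, reals $w_\ell$, and a Borel function $e$ on $I$ lying between two positive constants, such that for all $s\in I$ and $u\in K$,
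\begin{equation}\label{eq.claim}
\Big|\sum_\ell w_\ell\,\E\,\varphi_a\big(x^{c^\ell}(s;Su);u_0\big)-e(s)G(u)\Big|\le\eta\,e(s).
\end{equation}

We use induction on the construction of $G$. If $j=0$ in \eqref{eq.tree}, the constant pattern with $w=1$ and $e=1$ gives error zero. Let $j\ge1$. Let $a^i$ be the root letter of $G_i$, and take data $c^{i,\ell},w_{i,\ell},e_i$ satisfying the claim for $G_i$ with an accuracy $\eta'\le1$ to be chosen.

Choose tail integers $n_1<\dots<n_j$. Below, $o(1)$ refers to the limit in which $n_1$ and all the gaps $n_{i+1}-n_i$ tend to infinity, with $\eta'$ fixed. It is uniform in $u\in K$ and in all variables ranging over $I$.

For $\boldsymbol\ell=(\ell_1,\dots,\ell_j)$ and $A\subseteq\{1,\dots,j\}$, define a pattern as follows. At level $0$ it has the letter $a^i$ in slot $-n_i$ for each $i\in A$. At the deeper levels it contains, for every $i=1,\dots,j$, a copy of the letters of $c^{i,\ell_i}$ other than $*$, moved one level down and $n_i$ slots into the past. All other letters are $*$. The copies are disjoint once the gaps are large. Run this pattern on the history $Su$, and call its level $0$ signal $x^A$.

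The level $1$ signal $x_1$ does not depend on $A$. Hence, exactly,
\[
x^A(s)=x^\emptyset(s)+\sum_{i\in A}\delta_i(s),\qquad
\delta_i(s)=\int_I Z_i(r)\,\gamma_{n_i,s}(dr),
\]
where, with $Y=x_1+\xi_0$,
\[
Z_i(r)=f\big(Y(r-n_i)+J_{a^i}(u_1)\big)-f\big(Y(r-n_i)+J_*(u_1)\big).
\]
Put $\Gamma(s)=\prod_i\norm{\gamma_{n_i,s}}$. Since $|\delta_i(s)|\le2\norm{f}_\infty\norm{\gamma_{n_i,s}}=o(1)$, we have, uniformly in the noise,
\begin{align}
\sum_A(-1)^{j-|A|}\varphi_a\big(x^A(s);u_0\big)
&=\Big(\prod_i\delta_i(s)\Big)\int_{[0,1]^j}\varphi_a^{(j)}\Big(x^\emptyset(s)+\sum_it_i\delta_i(s);u_0\Big)dt\nonumber\\
&=\varphi_a^{(j)}\big(x^\emptyset(s);u_0\big)\prod_i\delta_i(s)+o(1)\,\Gamma(s).\label{eq.alt}
\end{align}

Next we show that
\begin{multline}\label{eq.factor}
\E\Big[\varphi_a^{(j)}\big(x^\emptyset(s);u_0\big)\prod_iZ_i(r_i)\Big]\\
=\Delta_a^{(j)}(0;u)\prod_i\E\,\varphi_{a^i}\big(x^{c^{i,\ell_i}}(r_i;S^2u);u_1\big)+o(1).
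\end{multline}
Replace $x^\emptyset(s)$, $x_1(r_i-n_i)$ and $\xi_0(r_i-n_i)$ by their truncations of order $R$, where $x_1$ is viewed as the top of its own chain. The $j+1$ factors are bounded Lipschitz functions of these variables. By Lemma~\ref{lm.local}(3), the error tends to zero with $1/R$, uniformly in everything else. For fixed $R$ and large gaps, Lemma~\ref{lm.local}(2) shows that the truncated factors use Brownian increments on disjoint time intervals, so they are independent. It also shows that the truncation of $x^\emptyset(s)$ meets only the letter $*$, and that the truncation of $x_1(r_i-n_i)$ meets no copy other than the $i$th. We factor the expectation, undo the truncation in each factor, and average over $\xi_0$, which is independent of $x_1$. Letting $R\to\infty$ gives \eqref{eq.factor}.

Take expectations in \eqref{eq.alt} and insert \eqref{eq.factor}. Multiply by $\prod_iw_{i,\ell_i}$, sum over $\boldsymbol\ell$, and apply the induction hypothesis at the history $Su$. The result is
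\[
\Delta_a^{(j)}(0;u)\prod_i\int_I\big(G_i(Su)+O(\eta')\big)e_i(r)\,\gamma_{n_i,s}(dr)+o(1)\,\Gamma(s).
\]
Let $e(s)=\prod_i\int_Ie_i\,d|\gamma_{n_i,s}|$. It lies between two positive constants, and $e(s)\ge\Gamma(s)\prod_i\inf e_i$. As each $\gamma_{n_i,s}$ has one sign, the last display equals
\[
\pm\,e(s)\big(G(u)+O(\eta')+o(1)\big).
\]
The sign does not depend on $s$ or $u$, and we absorb it into the weights. The constant in $O(\eta')$ depends only on the factors in \eqref{eq.tree}. Choosing first $\eta'$ and then the $n_i$ proves the claim.

\medskip
Finally, fix a tail integer $n$. Let $\hat c^\ell$ be $c^\ell$ moved one level down and $n$ slots into the past, with level $0$ equal to $*$. Let $\check c^\ell$ be the same pattern with the letter $a$ in slot $-n$ of level $0$. Then
\[
\Phi_{\check c^\ell}(u)-\Phi_{\hat c^\ell}(u)=\int_I\E\,\varphi_a\big(x^{c^\ell}(r;Su);u_0\big)\,\gamma_{n,0}(dr).
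\]
By \eqref{eq.claim}, the function $\big(\int e\,d\gamma_{n,0}\big)^{-1}\sum_\ell w_\ell(\Phi_{\check c^\ell}-\Phi_{\hat c^\ell})$ is within $\eta$ of $G$ on $K$.
\end{proof}

\section{Universality of the Unrolled Loop}\label{sec.dense}

The tree functionals need not be closed under multiplication, because a product of $j$ factors in \eqref{eq.tree} comes with a weight that depends on $j$. We will instead apply the Stone--Weierstrass theorem to their \emph{ratios}. This requires that they have no common zero, and that their ratios determine the history.

\begin{lemma}\label{lm.nonzero}
For every $u\in K$ there is a letter $a$ such that $\Delta_a(0;u)\ne0$ and $\Delta_a(\cdot\,;u)$ is nonconstant. In particular, the tree functionals have no common zero. If $f$ is not mean-periodic, then neither is $F(\cdot\,;u)$.
\end{lemma}

\begin{proof}
Take $a,a'$ from (A4) with $v=u_0$. The difference of the two sides in (A4) has one sign on $[-X,X]$, so $\Delta_a(0;u)\ne\Delta_{a'}(0;u)$. One of these is nonzero, say the first. If $\Delta_a(\cdot\,;u)$ were constant, the bounded function $F(\cdot\,;Su)$ would have a constant nonzero increment along an arithmetic progression, which is impossible.

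Let $\nu$ be the law of $-x^*(0;u)$, so that $F(\cdot\,;u)=f_\sigma*\nu$. Gaussian smoothing is injective on bounded continuous functions. Hence $F(\cdot\,;u)*\mu=0$, with $\mu$ compactly supported, implies $f*(\nu*\mu)=0$. If $f$ is not mean-periodic, this gives $\nu*\mu=0$ and so $\mu=0$.
\end{proof}

\begin{lemma}\label{lm.sep}
Let $u,\tilde u\in K$ and $\kappa\in\R$. If $G(u)=\kappa G(\tilde u)$ for all $G\in\cT$, then $u=\tilde u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm.nonzero}, $\kappa\ne0$. Rule \eqref{eq.tree} is multilinear, so for all $G\in\operatorname{span}\cT$, $a\in\cA$ and $j\ge0$,
\begin{equation}\label{eq.powers}
\Delta_a^{(j)}(0;u)\,G(Su)^j=\kappa\,\Delta_a^{(j)}(0;\tilde u)\,G(S\tilde u)^j .
\end{equation}
By Lemma~\ref{lm.nonzero} and analyticity, $\Delta_a^{(j)}(0;u)\ne0$ for some $a$ and some $j\ge1$. Thus $G(S\tilde u)=0$ implies $G(Su)=0$, and there is $\kappa'$ with
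\begin{equation}\label{eq.next}
G(Su)=\kappa'G(S\tilde u)\qquad\text{for all }G\in\cT .
\end{equation}
Again $\kappa'\ne0$. Now choose $G$ with $G(S\tilde u)\ne0$. Then \eqref{eq.powers} is an equality of Taylor coefficients, which gives
\begin{equation}\label{eq.rigid}
\Delta_a(\kappa'y;u)=\kappa\,\Delta_a(y;\tilde u)\qquad(y\in\R,\ a\in\cA).
\end{equation}
Case (iii) of (A5) is completed in Appendix~\ref{pf.sep}. In cases (i) and (ii) we show that $u_0=\tilde u_0$. This suffices, because by \eqref{eq.next} the argument can be repeated for $Su$ and $S\tilde u$.

Put $Q(y)=F(\kappa'y;Su)$ and $\tilde Q(y)=F(y;S\tilde u)$. Let $p=(b,u_0)/\kappa'$ and $\tilde p=(b,\tilde u_0)$, with coordinates numbered $0,\dots,m$. By \eqref{eq.rigid},
\[
Q(y+\langle a,p\rangle)-\kappa\,\tilde Q(y+\langle a,\tilde p\rangle)
\]
does not depend on $a$. Multiply by $\prod_{i\in A}a_i$, where $\emptyset\ne A\subseteq\{0,\dots,m\}$, and average over $a$. We obtain $D_A(p)Q=\kappa D_A(\tilde p)\tilde Q$, where $T_t$ is translation by $t$ and
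\[
D_A(p)=\prod_{i\in A}\frac{T_{p_i}-T_{-p_i}}2\prod_{i\notin A}\frac{T_{p_i}+T_{-p_i}}2 .
\]
These operators commute, so $D_A(p)D_{A'}(\tilde p)-D_{A'}(p)D_A(\tilde p)$ annihilates $Q$. For $A=\{i,k\}$ and $A'=\{k\}$, with $i\ne k$, its Fourier multiplier is a nonzero constant times
\begin{equation}\label{eq.symbol}
\sin(\omega p_k)\,\sin(\omega\tilde p_k)\,\sin\big(\omega(p_i-\tilde p_i)\big)\prod_{l\ne i,k}\cos(\omega p_l)\cos(\omega\tilde p_l).
\end{equation}

In case (i), $Q$ is not mean-periodic, so \eqref{eq.symbol} vanishes for all $\omega$. Taking $k=0$ gives $p_i=\tilde p_i$ for $i\ge1$, that is, $u_0=\kappa'\tilde u_0$. If $\tilde u_0=0$ we are done. Otherwise take $k\ge1$ with $\tilde p_k\ne0$, and $i=0$. Then $p_0=\tilde p_0$, so $\kappa'=1$.

In case (ii), for some $a$ the two sides of \eqref{eq.rigid} are nonzero sinusoids of frequencies $|\kappa'|$ and $1$. Hence $\kappa'=\pm1$, and $Q$ is a constant plus a nonzero sinusoid of frequency $1$. So \eqref{eq.symbol} vanishes at $\omega=1$. We have $\sin b\ne0$ and $|p_l|,|\tilde p_l|<\pi/2$ for $l\ge1$, so $k=0$ again gives $u_0=\kappa'\tilde u_0$. If $\tilde u_0\ne0$, the second choice of indices gives $\sin(b/\kappa'-b)=0$. As $\sin2b\ne0$, this forces $\kappa'=1$.
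\end{proof}

When the loop is shorter than the clock period, several consecutive levels can receive the same input. To record this, call a nondecreasing surjection $q:\N\to\N$ a \textbf{schedule}, and write $u\circ q=(u_{q(0)},u_{q(1)},\dots)$.

\begin{theorem}\label{thm.dense}
The functions $u\mapsto\Phi_c(u\circ q)$ span a dense subspace of $C(K)$ in each of the following cases:
\begin{enumerate}
\item $q$ is a schedule with $q(0)=q(1)=0$;
\item $q$ is the identity, $m=1$, and {\rm(A5)(i)} or {\rm(A5)(iii)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $u\mapsto u\circ q$ is a homeomorphism onto a compact set $K_q\subseteq K$. By Theorem~\ref{thm.trees} and the Hahn--Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $K_q$ which annihilates $\cT$ is zero.

By Lemma~\ref{lm.nonzero} and compactness, there is a vector $\mathbf G=(G_1,\dots,G_n)$ of tree functionals that vanishes nowhere on $K$. Consider the functions
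\[
\psi=\frac{G'_1\cdots G'_{2k}}{\norm{\mathbf G}_2^{2k}},\qquad k\ge0,\quad G'_1,\dots,G'_{2k}\in\cT,
\]
where the Euclidean norm is taken pointwise. Their span is an algebra containing the constants. Suppose that all those with $k=1$ agree at $u$ and $\tilde u$. Fixing $G_2'$ with $G_2'(u)\ne0$, we find $G_1'(u)=\kappa G_1'(\tilde u)$ with $\kappa$ independent of $G_1'$. Then $u=\tilde u$ by Lemma~\ref{lm.sep}. The algebra is therefore dense in $C(K)$.

Fix such a $\psi$ and a letter $a$, and define a bounded function on $\R^n$ by
\[
\Theta(p)=\int\Delta_a\big(\langle p,\mathbf G(Su)\rangle;u\big)\,\psi(Su)\,\mu(du).
\]
Applying the Laplacian $k$ times cancels the denominator of $\psi$:
\[
(\nabla^2)^k\Theta(p)=\int\Delta_a^{(2k)}\big(\langle p,\mathbf G(Su)\rangle;u\big)\,G'_1(Su)\cdots G'_{2k}(Su)\,\mu(du).
\]
The right side is real analytic on $\R^n$. Each of its partial derivatives at $p=0$ is the integral of a tree functional, so it vanishes identically. The Fourier transform of the tempered distribution $\Theta$ is therefore supported at the origin. Thus $\Theta$ is a bounded polynomial, hence constant. By density of the algebra,
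\begin{equation}\label{eq.module}
\int\Big[\Delta_a\big(\langle p,\mathbf G(Su)\rangle;u\big)-\Delta_a(0;u)\Big]\psi(Su)\,\mu(du)=0
\end{equation}
for all $\psi\in C(K)$, $a\in\cA$ and $p\in\R^n$.

In case (1), $S$ is injective on $K_q$, so $\psi\circ S$ ranges over all of $C(K_q)$. Hence the bracket in \eqref{eq.module} vanishes on the support of $\mu$, for all $a$ and $p$. At every $u$ we have $\mathbf G(Su)\ne0$, so by Lemma~\ref{lm.nonzero} some $a$ and $p$ make the bracket nonzero. Therefore $\mu=0$.

In case (2), write $u=(v,u')$ and disintegrate $\mu(du)=\mu_{u'}(dv)\,\nu(du')$, where $\nu$ is the image of $|\mu|$ under $S$. Use \eqref{eq.module} for rational $p$, and then continuity in $p$. For $\nu$-almost every $u'$ and every $a$, the function
\[
y\mapsto\int\Delta_a\big(y;(v,u')\big)\,\mu_{u'}(dv)=\int F(y+t;u')\,\pi_a(dt)
\]
is constant. Here $\pi_a$ is the image of $\mu_{u'}$ under $J_a$ minus its image under $J_*$. Since $F(\cdot\,;u')$ is not mean-periodic, $\pi_a*(\delta_1-\delta_0)=0$, and so $\pi_a=0$. Under (A5)(i) take $a=(-1,1)$, for which $\pi_a=\mu_{u'}*(\delta_{-b}-\delta_b)$. Under (A5)(iii) take $a=(-1,-1)$, for which the two images have disjoint supports. In both cases $\mu_{u'}=0$, and hence $\mu=0$.
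\end{proof}

\section{From the Unrolled Loop to TDR}\label{sec.main}

A TDR has only one mask, which all round trips share. For non-resonant delays, however, successive round trips read distant parts of it. Each virtual node then behaves like an unrolled loop with a random pattern, and every pattern is seen by many virtual nodes. This leads to the main result.

\begin{theorem}\label{thm.main}
Assume {\rm(A1)--(A5)}, and let $\tau_N/N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If the delays are non-resonant and $N-\tau_N\to+\infty$, then the node is universal along $(\tau_N)$.
\item[(b)] Let $m=1$, and let {\rm(A5)(i)} or {\rm(A5)(iii)} hold. If $\alpha=1$ and $|N-\tau_N|\to\infty$, then the node is universal along $(\tau_N)$.
\item[(c)] Let $m\ge2$, or let {\rm(A5)(ii)} hold. For every $n\ge0$ there are a filter $H$ and $\epsilon>0$ such that no TDR with $N-\tau\le n$ is $\epsilon$-close to $H$, whatever its size, mask and readout.
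\end{enumerate}
In particular, in the setting of {\rm(c)} with $\alpha$ irrational or equal to $1$, the node is universal along $(\tau_N)$ if and only if $N-\tau_N\to+\infty$.
\end{theorem}

\begin{proof}
We prove (a) and (b) together, and write $\tau=\tau_N$. It suffices to treat $d=1$, one output coordinate at a time. The mask is periodic and the loop noise is stationary, so it also suffices to treat $t=0$. Put $u_k=\bu_{-k}$. Virtual node $i$ is sampled at time $s_i=i-N$.

\emph{Step 1: the schedule.} Given a schedule $q$ and an integer $R$, with $L=R^2+R$, call node $i$ \emph{good} if
\[
[s_i-k\tau-L,\ s_i-k\tau]\subset\big(-(q(k)+1)N,\ -q(k)N\big]\qquad\text{for all }k<R .
\]
The interval on the right is the clock period carrying $u_{q(k)}$. We choose $q$ so that, for every $R$, the number of good nodes tends to infinity.

In (a) we have $\alpha\le1$. If $\alpha<1$, choose $\vartheta\in(\alpha,1)$ with $\vartheta-k\alpha\notin\Z$ for all $k$, and let $q(k)=-\lfloor\vartheta-k\alpha\rfloor$. This is a schedule with $q(0)=q(1)=0$. For a small $\delta>0$ depending on $R$, and for large $N$, all nodes with $|i/N-\vartheta|<\delta$ are good.

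If $\alpha=1$ in (a), let $q(k)=\max(k-1,0)$. For large $N$, all nodes with $\tau+L<i\le N$ are good. This is clear for $k=0$. For $1\le k<R$ it follows from
\[
s_i-k\tau=-kN+s_i+k(N-\tau),\qquad L<s_i+k(N-\tau)\le N .
\]

In (b), let $q$ be the identity. For large $N$, all nodes with $N/3<i<2N/3$ are good.

\emph{Step 2: the patterns.} By Theorem~\ref{thm.dense} there are finitely many patterns $c^\ell$ and reals $w_\ell$ with
\begin{equation}\label{eq.approx}
\sup_{u\in K}\Big|H(u)-\sum_\ell w_\ell\,\Phi_{c^\ell}(u\circ q)\Big|<\frac\epsilon2 .
\end{equation}
Let $C=\sum_\ell|w_\ell|$, and fix $R$ with $2C\eta_R<\epsilon/4$.

The \emph{windows} of node $i$ are the intervals $s_i-k\tau+[-L,L]$ for $k<R$. By non-resonance they are pairwise disjoint modulo $N$ when $N$ is large. The windows of a given node meet, modulo $N$, those of at most $R^2(4L+1)$ nodes. A greedy choice therefore gives a set $P$ of good nodes, with $|P|\to\infty$, all of whose windows are pairwise disjoint modulo $N$.

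Let $P_\ell$ be the set of $i\in P$ such that
\[
V_{i-k\tau+l}=c^\ell(k,l)\qquad\text{for }0\le k<R,\ -L\le l\le0,
\]
with mask indices taken modulo $N$. These conditions involve distinct entries of $V$. Hence $|P_\ell|$ is binomial with $|P|$ trials and success probability $|\cA|^{-R(L+1)}$, and $\min_\ell|P_\ell|\to\infty$ in probability.

\emph{Step 3: the readout.} Fix the mask, and let $i\in P_\ell$. Unroll \eqref{eq.system} at $s_0=s_i$, and let $Y_i$ be the truncation of order $R$ of $x(s_i)$. By Lemma~\ref{lm.local}(2), the drives entering $Y_i$ are those of the pattern $c^\ell$ with history $u\circ q$. Its levels use increments of $B$ on disjoint windows, and these are independent. So $Y_i$ has the law of the truncation of $x^{c^\ell}(0;u\circ q)$. For the same reason the $Y_i$, $i\in P_\ell$, are independent. They are bounded by $X$. Using Lemma~\ref{lm.local}(3) twice,
\[
\Big\lVert\frac1{|P_\ell|}\sum_{i\in P_\ell}\big(x(s_i)+\zeta_{0,i}\big)-\Phi_{c^\ell}(u\circ q)\Big\rVert_{L^2}
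\le2\eta_R+\frac{X+\sigma_0}{\sqrt{|P_\ell|}}
\]
for every $u\in K$. Take $W=\sum_\ell w_\ell|P_\ell|^{-1}\mathbf 1_{P_\ell}^\top$. The absolute values of its entries sum to at most $C$. By \eqref{eq.approx}, the TDR is $\epsilon$-close to $H$ as soon as $C(X+\sigma_0)/\sqrt{|P_\ell|}<\epsilon/4$ for all $\ell$. This proves (a) and (b).

\emph{Proof of} (c). Let $\mathcal M$ be the space of finite signed measures on $U$ that annihilate the constants and all functions $v\mapsto f(y+J_a(v))$, with $y\in\R$ and $a\in\cA$. This space is infinite dimensional. Under (A5)(ii), the functions in question span a finite dimensional space. If $m\ge2$, they are weak solutions of $(\partial_1^2-\partial_2^2)h=0$, because $a_1^2=a_2^2$. So $\mathcal M$ contains $(\partial_1^2-\partial_2^2)\chi\,dv$ for every smooth $\chi$ supported in the interior of $U$, and this measure is nonzero when $\chi\ne0$.

Choose $\mu_0,\dots,\mu_n\in\mathcal M$ and $H_0,\dots,H_n\in C(U)$ with $\int H_l\,d\mu_k=\delta_{kl}$. Let $H(u)=(H_l(u_0))_{l=0}^n$, and consider the streams with $\bu_0=v$ and $\bu_t=0$ for $t<0$.

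If $i\le\tau$, then $s_i-r-\tau\le-N$ for all $r\ge0$, so by causality $x(s_i-r-\tau)$ does not depend on $v$. By \eqref{eq.system} and Fubini's theorem, each $\mu_k$ then annihilates $v\mapsto\E\,x(s_i)$. At most $n$ nodes have $i>\tau$. Hence the $(n+1)\times(n+1)$ matrix with entries $\int\E(\by_0)_l\,d\mu_k$ has rank at most $n$. If the TDR is $\epsilon$-close to $H$, these entries differ from those of the identity matrix by at most $\epsilon\max_k\norm{\mu_k}$. This is impossible when $\epsilon\,(n+1)\max_k\norm{\mu_k}<1$.

The final assertion follows from (a) and (c), since for these values of $\alpha$ the condition $N-\tau_N\to+\infty$ implies non-resonance.
\end{proof}

Every reservoir system considered in \cite{FLT25} defines a fading memory filter. Theorem~\ref{thm.main} therefore approximates all of them, and it needs neither their nonlinear readouts nor signs adapted to them.

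\begin{remark}
Parts (a) and (b) also hold for independent, identically distributed mask entries in $\R^{m+1}$ whose law has $\cA$ in its support. In Step 2 one only asks that the entries be close to the letters of $c^\ell$, and uses Lemma~\ref{lm.local}(1), which holds equally for truncations. Under (A5)(iii) this includes a single mask with values uniform on $[-1,1]$. Part (c) is specific to sign masks.
\end{remark}

\section{Examples}

We check the assumptions for the nodes commonly used in \eqref{eq.dde}. Let $\theta>0$ be arbitrary, or more generally let $g$ satisfy (A2). In each example we assume $\operatorname{Lip}(f)\norm{g}<1$.

\subsection{Sigmoidal nodes}
Let $f$ be bounded, Lipschitz, monotone and nonconstant. If $\sigma=0$, suppose also that $f$ is analytic. Then $f_\sigma$ is analytic, monotone and nonconstant, hence strictly monotone, which gives (A4). Since $f'\in L^1$, case (A5)(i) applies for all $m$, $M$ and $b$. For $f=\beta\tanh$, the Fourier transform of $f'$ is a multiple of $\omega/\sinh(\pi\omega/2)$. So the single mask of (A5)(iii) is also covered, with or without noise.

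Noise can create universality. Let $f(y)=\max(-1,\min(1,y))$ and $\norm{g}+b+mM\le1$. For $\sigma=0$ the node never saturates, and every output is an affine function of the history. For every $\sigma>0$, Theorem~\ref{thm.main}(a) applies.

\subsection{Mackey--Glass nodes}
Let $f(y)=\beta y/(1+|y|^p)$ with an integer $p\ge1$, and suppose that $p$ is even or $\sigma>0$. Then (A3) holds and $f'\in L^1$. For even $p$, $f'$ is a rational function with no real poles, so its Fourier transform decays exponentially. Thus the conditions on $f$ in both (A5)(i) and (A5)(iii) hold.

For $p=1$ the node is sigmoidal. For $p\ge2$ we show that (A4) holds whenever $X\le1/2$, which is automatic for $p=2$. If $f(y_1)=f(y_2)$ with $y_1\ne y_2$, then $y_1$ and $y_2$ have the same sign and
\[
1=|y_1y_2|\sum_{i=0}^{p-2}|y_1|^i|y_2|^{p-2-i}\le\tfrac14|y_1+y_2|^p .
\]
Hence, for $|x|\le1/2$, the odd function $h(t)=f(x+t)-f(x-t)$ has one strict sign on $t>0$. If $\sigma>0$ and $k_\sigma$ is the density of $\xi(0)$, then
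\[
f_\sigma(x+t)-f_\sigma(x-t)=\int_0^\infty h(t')\big(k_\sigma(t-t')-k_\sigma(t+t')\big)\,dt'
\]
has the same sign for $t>0$. In (A4) we take $a$ with $J_a(v)>0$, and $a'=-a$.

\subsection{Ikeda nodes}
After rescaling the signals by $2$, the $\sin^2$ nonlinearity of optoelectronic loops has the form in (A5)(ii). Let $M<\pi/2$ and $\sin2b\ne0$, and suppose that $\cos(x+\phi)\ne0$ for $|x|\le X$. The last condition is automatic for $f=\beta\sin$, because then $X=\lambda<1$. We have
\[
f_\sigma(x+t)-f_\sigma(x-t)=2\beta e^{-\sigma^2/2}\cos(x+\phi)\sin t .
\]
Two letters that differ only in $a_0$ give values of $J_a(v)$ that differ by $2b$. One of them has $\sin J_a(v)\ne0$, and (A4) holds with $a'=-a$. By Theorem~\ref{thm.main}, an Ikeda loop with a sign mask is universal for $\tau=N-\lfloor\sqrt N\rfloor$. It is not universal for $\tau=N$ or $\tau=N+1$, even with scalar inputs.

\begin{remark}
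Assumption (A4) cannot simply be dropped from Theorem~\ref{thm.main}(b). Take $m=1$, $\sigma=0$, $\tau\ge N$, and $f(y)=\beta(y^2-b^2)e^{-y^2}$ with small $\beta\ne0$. After a zero past the state is zero for every mask. As functions of the next input $v$, all virtual nodes then lie in the span of the at most four functions $f(J_a(v))$.
\end{remark}

\section{Conclusion}

One nonlinear node with delayed feedback, a random sign mask and a linear readout is a universal approximator of fading memory filters. No parameter of the node is tuned to the target or to the accuracy, and noise of fixed strength does not affect the conclusion. The proof turns the inertia of the node, which the SCR idealization discards, into the source of the products needed for universality. It also gives a design rule: with sign masks and vector inputs, the loop must be shorter than the clock period, so that the newest input passes through the node twice.

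The result has limits. The density argument gives no rate in $N$, and it does not say which delay is best at a given size. Nodes without inertia and gains beyond the contractive range are not covered. Resonant delays are settled only where Theorem~\ref{thm.main}(c) applies. In particular, the case $\tau=N$ with a scalar input and a sigmoidal or Mackey--Glass node remains open.

\section{Appendix: proofs of results}

\subsection{Proof of Lemma~\ref{lm.local}}\label{pf.local}
\begin{proof}
Fix a realization of the noise. By (A1), the right sides of the first equation in \eqref{eq.system} and of \eqref{eq.chain} are contractions with constant $\lambda$ in the supremum norm, on bounded Borel functions of $s$ and of $(k,s)$ respectively. Their values are bounded by $X$. The Picard iterates started at zero are causal, and so are their limits.

A change of at most $\delta_k$ in $J^k$, together with a change of at most $\delta'$ in $x_{k+1}$, changes $x_k$ by at most $\lambda(\delta_k+\delta')$. Iterating gives (1).

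In $x_0^{[R]}(s)$, the drive and noise of level $k<R$ are evaluated only on $[s-(k+1)R,s]$. The truncated noise at time $s'$ uses only the increments on $[s'-R,s'+R]$. This gives (2).

For (3), let $\varepsilon_k=\sup_s\lVert x_k(s)-x_k^{[R]}(s)\rVert_{L^2}$ and
\[
\varepsilon'=\norm{\rho\,\mathbf 1_{\{|t|>R\}}}_2+\norm{f}_\infty|g|\big((R,\infty)\big).
\]
Then $\varepsilon_R\le X$. Minkowski's integral inequality and the It\^o isometry give $\varepsilon_k\le\lambda\varepsilon_{k+1}+\varepsilon'$ for $k<R$. We may therefore take $\eta_R=\lambda^RX+\varepsilon'/(1-\lambda)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm.sep} for a single binary mask}\label{pf.sep}
We use the following classical fact \cite[Chapter III]{Koo88}. If $E$ is an entire function of exponential type, bounded on $\R$ and not identically zero, then
\begin{equation}\label{eq.log}
\int_\R\frac{\big|\log|E(\omega)|\big|}{1+\omega^2}\,d\omega<\infty .
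\end{equation}
This applies to the Fourier transform of any nonzero compactly supported finite measure.

\begin{proof}
Assume (A5)(iii). We have already obtained \eqref{eq.next} and \eqref{eq.rigid}. Let $\Delta=\Delta_a$ for the only letter $a\ne*$. By Lemma~\ref{lm.nonzero}, the tree functional $\Delta(0;\cdot)$ has no zero on the connected space $K$. Hence $\kappa,\kappa'>0$. We can write
\[
\Delta(\cdot\,;u)=-f_\sigma'*\pi_u,
\]
where $\pi_u$ is the convolution of Lebesgue measure on $[-b-u_0,\,b+u_0]$ with the law of $-x^*(0;Su)$. It is a positive compactly supported measure of mass $2(b+u_0)$.

We first show that $\kappa'=1$. Otherwise, exchanging $u$ and $\tilde u$ if necessary, we may assume that $z=1/\kappa'>1$. Let $\chi$ and $E$ be the Fourier transforms of $f_\sigma'$ and $\pi_{\tilde u}$. Take Fourier transforms in \eqref{eq.rigid}. Since the transform of $\pi_u$ is bounded, there is $c_0>0$ with
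\begin{equation}\label{eq.scale}
|\chi(z\omega)|\ge c_0\,|\chi(\omega)|\,|E(\omega)|\qquad(\omega\in\R).
\end{equation}
For every $\omega_0>0$, a change of variables and \eqref{eq.log} give
\[
\int_{\omega_0}^{z\omega_0}\sum_{l\ge0}z^{-l}\big|\log|E(z^l\omega)|\big|\,\frac{d\omega}{\omega^2}
=\int_{\omega_0}^\infty\big|\log|E(\omega)|\big|\,\frac{d\omega}{\omega^2}<\infty .
\]
So for almost every $\omega>0$ the series converges, and therefore $\sum_{l<n}\big|\log|E(z^l\omega)|\big|=o(z^n)$. The function $|\chi|$ is even, continuous and not identically zero, so we can choose such an $\omega$ with $\chi(\omega)\ne0$. Iterating \eqref{eq.scale} gives $\log|\chi(z^n\omega)|\ge-o(z^n)$. This contradicts the exponential decay of $\chi$.

Thus $\kappa'=1$. Now \eqref{eq.rigid} reads $f_\sigma'*(\pi_u-\kappa\pi_{\tilde u})=0$. As $\chi$ is nonzero on an interval, $\pi_u=\kappa\pi_{\tilde u}$.

By \eqref{eq.next}, the same reasoning applies successively to the pairs $(S^ku,S^k\tilde u)$, $k\ge1$, and for these the constant of proportionality is $1$. Hence $\pi_{S^ku}=\pi_{S^k\tilde u}$, and comparing masses gives $u_k=\tilde u_k$ for $k\ge1$. So $Su=S\tilde u$, and the same law of $x^*$ enters $\pi_u$ and $\pi_{\tilde u}$. Comparing the right endpoints of their supports gives $u_0=\tilde u_0$.
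\end{proof}

\end{document}
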